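# Limits of the Regenerative Ulam-von Neumann Algorithm: Worst-Case Cost under the Best Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative Ulam-von Neumann algorithm of Ghosh, Horesh, Kalantzis, Lu and Nowicki estimates all entries of $(I-A)^{-1}$ from one trajectory of a Markov chain whose transition matrix $P$ has the sparsity pattern of $A$. How much can be gained by tuning $P$ was left open. This paper answers the question in the worst case over irreducible $d\times d$ matrices with $\|A\|_\infty\le\gamma$, for each fixed $\gamma\in(0,1)$ and up to factors polynomial in $d$. Under the best $P$, the largest asymptotic variance of an entry is $b^d$, where $b=\max_{m\in\mathbb N}((m+1)\gamma^2)^{1/m}>1$. For symmetric sparsity patterns the base is $\max\{1,2\gamma^2\}$. For $1\le L\le\sqrt d$, the expected number of transitions needed for entry-wise accuracy $\gamma^L$ is $(d/L)^L$, whereas the classical algorithm needs only $O(dL\gamma^{-2L})$. If some rows of $P$ may leave the pattern of $A$, order $d/\log d$ such rows are necessary and sufficient for polynomial variance. The lower bounds come from explicit sparse matrices. The matching upper bounds come from a non-constructive fixed-point argument.

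## 1. Introduction

Monte Carlo matrix inversion expands $C=(I-A)^{-1}$ in a Neumann series and samples its terms along the paths of a Markov chain [2]. The classical Ulam-von Neumann algorithm starts many short walks from every row. The regenerative algorithm of [1] runs a single walk and cuts it into cycles, one family for each entry of $C$. This removes the truncation parameter, and the experiments in [1] show errors up to an order of magnitude smaller. The accompanying central limit theorem (CLT) does not quantify the limiting variance. The choice of the transition matrix $P$, and the influence of $A$ on performance, are listed there as future work.

In this paper we determine how far the choice of $P$ can take the algorithm. A single chain has two tasks. It must follow the heavy paths of $A$, or the cycle weights degenerate. It must also return to every state, or no new cycles begin. When $A$ has a drift these tasks conflict, and we compute the worst-case price of the conflict.

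The contributions are listed below. They concern irreducible matrices with $\|A\|_\infty\le\gamma$ for a fixed $\gamma\in(0,1)$. Except in the last item, $P$ has the pattern of $A$, as in [1].

- **Variance:** Suppose that every edge of the graph of $A$ lies on a cycle of length at most $g+1$, where $g=\infty$ is allowed. Up to polynomial factors, the worst-case variance under the best $P$ is $b(\gamma,g)^d$, where
$$b(\gamma,g)=\max\Big\{1,\ \sup_{m\in\mathbb N,\ m\le g}\big((m+1)\gamma^2\big)^{1/m}\Big\}.\tag{1.1}$$
It is therefore polynomial exactly when $(g+1)\gamma^2\le1$. It is also polynomial on graphs of diameter $O(\log d)$ (Theorem 4.1).
- **Running time:** The obstruction persists at finite sample sizes. Accuracy $\gamma^L$ with $1\le L\le\sqrt d$ costs $(d/L)^L$ transitions in the worst case, up to polynomial factors (Theorem 4.2). For $d=1024$ there is a matrix with two nonzero entries per row and $\|A\|_2\le0.9$ on which every $P$ needs more than $10^{48}$ expected transitions to reach accuracy $0.01$.
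- **Restarts:** If $k\le\gamma^2d/12$ rows of $P$ may be dense, the worst-case variance is $\exp[\Theta(\gamma^2d/k)]$ up to polynomial factors (Theorem 4.3). A few restart states thus do not repair the algorithm, although restarts from every state do.

The lower bounds apply to the estimator of [1] driven by a time-homogeneous chain on the row indices. They are not lower bounds for matrix inversion in general.

**Related work.** Ji, Mascagni and Li [3] characterize convergence of the classical algorithm through the matrix $H_{i,j}=A_{i,j}^2/P_{i,j}$. The condition $\rho(H)<1$ is also the standing assumption of [1]. Wu and Gleich [4] extend the classical method by alternating between several transition matrices. In both works every walk is started afresh, so return times play no role. Regenerative estimators of discounted sums appear in [5], and [7] combines semi-regenerative simulation with importance sampling. The analysis closest to ours is that of Dai and Walter [6], who bound the error of a regenerative estimator through hitting times. Their chain is given and there is no change of measure. Likelihood ratios of Markov chains are known to degenerate along long paths [8, 9]. Those results fix the sampling chain and let the horizon grow, while we optimize over the chain and let the dimension grow. We know of no earlier lower bound for the algorithm of [1] that holds for all $P$.

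Our proofs use three familiar devices: Gibbs' variational inequality, the Lagrange multiplier formula of empirical likelihood [10], and an occupation-time identity [11, Chapter 2].

**Organization.** Section 2 recalls the algorithm and defines its cost. Section 3 constructs the hard matrices and the good chains. Section 4 states and proves the main theorems. Section 5 gives applications, and Section 6 concludes.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $|A|$ for the entry-wise modulus. The graph of $A$ has an edge $(u,w)$ when $A_{u,w}\ne0$. For a strongly connected graph, $D$ denotes the directed diameter, and the *return length* is the maximum of $\operatorname{dist}(w,u)$ over edges $(u,w)$. A symmetric pattern has return length one. A path $\omega=(\omega_0,\dots,\omega_\ell)$ has length $|\omega|=\ell\ge1$ and may repeat states. We put $A(\omega)=\prod_tA_{\omega_{t-1},\omega_t}$, and likewise for other matrices. For an irreducible chain $X$ with transition matrix $P$, the stationary distribution is $\pi$, and
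$$\tau_j=\inf\{t\ge1:X(t)=j\},\qquad t_{\max}=\max_{i,j}\mathbb E_i[\tau_j].$$

## 2. Regenerative matrix inversion

Throughout, $d\ge3$, the real matrix $A$ is irreducible, $\|A\|_\infty\le\gamma<1$, and $\kappa=1/(1-\gamma)$. We always require $P_{i,j}>0$ when $A_{i,j}\ne0$. We call $P$ *admissible* if the converse also holds, and *$k$-admissible* if the converse fails in at most $k$ rows.

An $(i,j)$-cycle opens at a visit to $i$ when none is open, and closes at the next visit to $j$. A cycle $\omega$ has weight $A(\omega)/P(\omega)$. By the strong Markov property, the successive weights are i.i.d. copies of a variable $\alpha^{ij}$. The algorithm of [1] keeps their sum $\Sigma_{i,j}$ and their number $\Gamma_{i,j}$, and returns
$$\widehat h_{i,j}=\frac{\Sigma_{i,j}}{\Gamma_{i,j}},\qquad \widehat C_{j,j}=\frac1{1-\widehat h_{j,j}},\qquad \widehat C_{i,j}=\widehat h_{i,j}\widehat C_{j,j}\quad(i\ne j).$$
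It stops at the first time $T_N$ at which $\min_{i,j}\Gamma_{i,j}\ge N$. If $P$ is not admissible a weight can vanish, so open cycles must be recorded in a separate binary matrix.

Let $\Omega_{i,j}$ be the set of paths from $i$ that end at their first positive-time visit to $j$. Then $h_{i,j}:=\mathbb E[\alpha^{ij}]=\sum_{\omega\in\Omega_{i,j}}A(\omega)$. Moreover, $C_{j,j}=1/(1-h_{j,j})$ and $C_{i,j}=h_{i,j}C_{j,j}$ for $i\ne j$. The matrix $|A|/\gamma$ is substochastic, and no path in $\Omega_{i,j}$ extends another. Hence
$$\sum_{\omega\in\Omega_{i,j},\ |\omega|\ge n}|A(\omega)|\le\gamma^n,\qquad |h_{i,j}|\le\gamma,\qquad \tfrac12\le C_{j,j}\le\kappa.\tag{2.1}$$
The mean time between openings is $t_{j,j}=1/\pi_j$, or $t_{i,j}=\mathbb E_i[\tau_j]+\mathbb E_j[\tau_i]$ for $i\ne j$. In either case $1/\pi_i\le t_{i,j}\le2t_{\max}$. Define
$$v(A,P)=\max_{i,j}\,t_{i,j}\operatorname{Var}(\alpha^{ij}).$$

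**Lemma 2.1.** *Suppose that $v(A,P)<\infty$, and let $\widehat C^K$ be the estimate after $K$ transitions. Then each $\sqrt K(\widehat C^K_{i,j}-C_{i,j})$ converges in distribution to a centered normal variable. The largest limiting variance $V(A,P)$ satisfies*
$$v(A,P)/16\le V(A,P)\le\kappa^4v(A,P).$$

*Proof.* See Appendix A. ∎

We set $V(A,P)=\infty$ if $v(A,P)=\infty$. Our second measure of cost needs no moment assumption. Let $T(A,P,\epsilon)$ be the infimum of $\mathbb E[T_N]$ over all $N\ge1$ and all initial distributions such that
$$\mathsf P\big[|\widehat C_{i,j}-C_{i,j}|\le\epsilon\big]\ge9/10\quad\text{for every }i,j.$$
A lower bound for this criterion also applies to the maximum entry-wise error.

For comparison, the classical algorithm with $P_{i,j}\propto|A_{i,j}|$ has weights at most $\gamma^t$ in modulus after $t$ steps. By truncation and Chebyshev's inequality, it meets the same criterion with $O(d\epsilon^{-2}\log(1/\epsilon))$ transitions when $\gamma$ is fixed and $\epsilon\le\gamma$.

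## 3. Two constructions: ladders and circulations

### 3.1. Ladders

For $1\le m<d$ and $a,\delta>0$, let $A_m(a,\delta)$ have the entry $a$ along its $m$-th superdiagonal, the entry $\delta$ along its first subdiagonal, and zeros elsewhere. Every edge lies on a cycle $(w,w+m,w+m-1,\dots,w)$. The matrix is therefore irreducible, with return length at most $m$. Its row and column sums, and hence its spectral norm, are at most $a+\delta$.

We say that the states $1,\dots,n$ form an *$m$-ladder* for $P$ if:

- from each $u\in\{2,\dots,n\}$ the chain can move only into $\{u-1,\dots,n\}$;
- $P_{u,u+m}>0$ for $2\le u\le n-m$.

Each jump up a ladder must be repaid by $m$ steps down. The next lemma shows that no tuning of $P$ avoids this cost.

**Lemma 3.1.** *Let $1,\dots,n$ form an $m$-ladder for an irreducible $P$, and let $\ell\ge1$ satisfy $(\ell+1)m+1\le n$. Define the lanes $\omega^i=(i,i+m,\dots,i+\ell m)$ for $2\le i\le m+1$. Then at least one lane satisfies*
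$$\pi_iP(\omega^i)\le(m+1)^{-\ell}.$$

*Proof.* Let $W=\{2,\dots,\ell m+1\}$ and $W'=\{m+2,\dots,\ell m+1\}$. Put $x_w=\pi_wP_{w,w+m}$ for $w\in W$, and $x_w=0$ otherwise.

Fix $2\le u\le n$. The only transition out of $\{u,\dots,n\}$ is $u\to u-1$. Its stationary flow equals the flow into this set, which is at least $x_{u-m}+\dots+x_{u-1}$. Adding the flow $x_u$ gives
$$\pi_u\ge x_{u-m}+\dots+x_u.$$
Summing over $u=w,\dots,w+m$ shows that $x_w\le1/(m+1)$. For $u\in W'$, the inequality of arithmetic and geometric means gives
$$\pi_u\ge(m+1)\prod_{w=u-m}^ux_w^{1/(m+1)}.$$
It follows that
$$\prod_{i=2}^{m+1}\pi_iP(\omega^i)=\frac{\prod_{w\in W}x_w}{\prod_{u\in W'}\pi_u}\le(m+1)^{-(\ell-1)m}\prod_{w\in W}x_w^{\theta_w},$$
where $\theta_w=1-|W'\cap[w,w+m]|/(m+1)\ge0$. These exponents sum to $|W|-|W'|=m$. The right-hand side is thus at most $(m+1)^{-\ell m}$, and one of the $m$ factors on the left is at most $(m+1)^{-\ell}$. ∎

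### 3.2. Circulations and a fixed point

Let $G=([d],E)$ be strongly connected with diameter $D$. Let $\mathcal F$ be the compact convex set of probability vectors on $E$ whose inflow equals their outflow at every state. A positive $F\in\mathcal F$ defines
$$\pi_u=\sum_wF_{u,w},\qquad P^F_{u,w}=F_{u,w}/\pi_u,$$
and $\pi$ is stationary for $P^F$.

**Lemma 3.2.** *There is a positive $F^0\in\mathcal F$ such that, for every $\eta>0$ and every $F\in\mathcal F$ with $F\ge\eta F^0$, the chain $P^F$ has $t_{\max}\le4dD^2/\eta$.*

*Proof.* For each $u\ne1$ take a shortest path from $1$ to $u$ and a shortest path back. Let $E_0$ be the set of edges used. The concatenation of these paths is a closed walk of length at most $2D(d-1)$. Mix its edge frequencies, with weight $1-1/d$, with any positive element of $\mathcal F$. The result $F^0$ is positive, and it is at least $1/(2dD)$ on $E_0$.

For an edge $(u,w)$ with $u\ne w$ we have $1/\pi_u=\mathbb E_u[\tau_u]\ge P^F_{u,w}\mathbb E_w[\tau_u]$. Thus $\mathbb E_w[\tau_u]\le1/F_{u,w}$. Given $i\ne j$, apply this bound along a path from $j$ to $i$ with at most $2D$ edges, all in $E_0$. The triangle inequality for hitting times gives $\mathbb E_i[\tau_j]\le4dD^2/\eta$. Finally, $\mathbb E_j[\tau_j]=1/\pi_j\le2dD/\eta$. ∎

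Call $\psi:[d]\to\mathbb R$ a *potential* if $1+\psi(w)-\psi(u)>0$ for every edge $(u,w)$. Every potential satisfies $\psi(u)-\psi(w)\le\operatorname{dist}(u,w)$. For a path $\omega$ in $G$, define
$$M(\omega)=\sup_\psi\ \prod_{t=1}^{|\omega|}\big(1+\psi(\omega_t)-\psi(\omega_{t-1})\big)\in[1,\infty).$$
The following theorem provides one chain that returns quickly to all states and imitates a given $Q$ on paths of all lengths.

**Theorem 3.3.** *Let $Q$ be a substochastic matrix that vanishes outside $E$, and let $0<\eta<1$. There is a transition matrix $P$ with graph $G$ such that $t_{\max}\le4dD^2/\eta$ and*
$$\sum_\omega\frac{(1-\eta)^{2|\omega|}\,Q(\omega)^2}{P(\omega)\,M(\omega)}\le\frac d\eta,\tag{3.1}$$
*where the sum runs over all paths in $G$.*

*Proof.* Put $\mathcal F_\eta=(1-\eta)\mathcal F+\eta F^0$. By Lemma 3.2, it suffices to find $F\in\mathcal F_\eta$ such that $P^F$ satisfies (3.1). Assume first that $Q$ is positive on $E$, and consider only paths of length at most $n$.

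*The best circulation for given edge frequencies.* For a positive probability vector $f$ on $E$, let $J(f)$ maximize $\prod_eF_e^{f_e}$ over $F\in\mathcal F$. The maximizer is positive, and it is unique by strict concavity of the logarithm. By compactness it depends continuously on $f$. Lagrange's condition reads
$$f_{u,w}/J_{u,w}=c+\psi(w)-\psi(u)$$
for some $c$ and $\psi$. Multiplying by $J_{u,w}$ and summing over $E$ gives $c=1$. Hence $\psi$ is a potential, and
$$f_{u,w}/J(f)_{u,w}=1+\psi(w)-\psi(u).\tag{3.2}$$

*The paths that a given circulation handles badly.* For $F\in\mathcal F_\eta$, set
$$\nu(\omega)=\frac\eta d(1-\eta)^{|\omega|}Q(\omega),\qquad R_F(\omega)=\frac{(1-\eta)^{|\omega|}Q(\omega)}{P^F(\omega)M(\omega)},\qquad Z_F=\sum_{|\omega|\le n}\nu(\omega)R_F(\omega).$$
The total mass of $\nu$ is at most one, and the truncated form of (3.1) says that $Z_F\le1$. Let $\mu_F=\nu R_F/Z_F$, a probability measure on paths of length at most $n$. Let $\bar\ell$ be its mean path length. Let $f^F_e$ be the expected number of traversals of $e$ under $\mu_F$, divided by $\bar\ell$. Then $f^F$ is a positive probability vector on $E$ that depends continuously on $F$.

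*The fixed point.* By Brouwer's theorem there is an $F\in\mathcal F_\eta$ with
$$F=(1-\eta)J(f^F)+\eta F^0.$$
Write $\mu=\mu_F$, $f=f^F$ and $J=J(f)$. Gibbs' inequality gives $\mathbb E_\mu[\log(\mu/\nu)]\ge0$. Therefore
$$\log Z_F\le\mathbb E_\mu[\log R_F]=\bar\ell\sum_{(u,w)\in E}f_{u,w}\log\frac{(1-\eta)\pi_uQ_{u,w}}{F_{u,w}}-\mathbb E_\mu[\log M].$$
We have $F\ge(1-\eta)J$. Also, the numbers $\pi_uQ_{u,w}$ sum to at most one, so a second use of Gibbs' inequality lets us replace them by $f_{u,w}$. Together with (3.2), this gives
$$\log Z_F\le\bar\ell\sum_ef_e\log\frac{f_e}{J_e}-\mathbb E_\mu[\log M]=\mathbb E_\mu\bigg[\log\frac{\prod_t(1+\psi(\omega_t)-\psi(\omega_{t-1}))}{M(\omega)}\bigg]\le0.$$

*Removing the restrictions.* For general $Q$, choose substochastic matrices $Q_n\to Q$ that are positive exactly on $E$. Let $F_n$ be the fixed point for $Q_n$ and length $n$. A subsequence converges to some $F\in\mathcal F_\eta$, which is positive. Fatou's lemma gives (3.1) for $P^F$. ∎

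It remains to bound $M$. In the third bound below, a rounding step accounts for the integer $m$ in (1.1).

**Lemma 3.4.** *Let $G$ have return length at most $g$, let $0<\lambda\le1$, and let $|\omega|=\ell$. Then*
$$M(\omega)\le(1+D/\ell)^\ell,\qquad\lambda^{2\ell}M(\omega)\le e^{\lambda^2D},\qquad\lambda^{2\ell}M(\omega)\le b(\lambda,g)^{d-1}.$$

*Proof.* Fix a potential $\psi$. Its increments along $\omega$ sum to at most $D$. The first bound follows from the inequality of arithmetic and geometric means. The second follows from $\lambda^2(1+x)\le1+\lambda^2x\le e^{\lambda^2x}$.

For the third bound put $c=\log b(\lambda,g)\ge0$. Then $\lambda^2(1+n)\le e^{cn}$ for all integers $0\le n\le g$. Sort the values of $\psi$ as $z_1\le\dots\le z_d$. Every gap $z_{r+1}-z_r$ is less than one, because by strong connectivity each positive gap is crossed downward by an edge. Shorten the gaps by setting
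$$\Phi(u)=\sum_{r:\ z_{r+1}\le\psi(u)}\min\{z_{r+1}-z_r,\ c\}\ \in[0,c(d-1)].$$
We claim that every edge $(u,w)$, with $x=\psi(w)-\psi(u)$, satisfies
$$\lambda^2(1+x)\le e^{\Phi(w)-\Phi(u)}.$$

If $x\le0$, then $\Phi(w)-\Phi(u)\ge x\ge\log(1+x)$, as required.

If $x>0$, suppose that $n$ of the gaps between $\psi(u)$ and $\psi(w)$ exceed $c$, and that the others have total length $y$. Then $\Phi(w)-\Phi(u)=cn+y$ and $x\le n+y$. Also $x\le\operatorname{dist}(w,u)\le g$. With $n'=\min\{n,g\}$ we obtain
$$\lambda^2(1+x)\le\lambda^2(1+n'+y)\le\lambda^2(1+n')e^y\le e^{cn+y}.$$
This proves the claim. Multiplying along $\omega$ gives the third bound. ∎

## 4. Probabilistic analysis under the best transition matrix

We first state the three main results.

**Theorem 4.1.** *Let $0<\gamma<1$, $g\in\mathbb N\cup\{\infty\}$, $b=b(\gamma,g)$ and $d\ge\max\{\kappa,6/\gamma^2\}$. Consider the irreducible $d\times d$ matrices with $\|A\|_\infty\le\gamma$ and return length at most $g$.*

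*(a) Every such $A$ has an admissible $P$ with $\rho(H)<1$ and*
$$V(A,P)\le60\,\kappa^4d^4D^2\min\{b^d,\ e^{\gamma^2D}\}.$$

*(b) One such $A$ is nonnegative, has at most two nonzero entries in each row and column, has $\|A\|_2\le\gamma$, and satisfies*
$$V(A,P)\ge\frac{\gamma^2}{4400\,\kappa^2d^2}\,b^d\quad\text{for every admissible }P.$$

*Proof.* See Section 4.1. ∎

We have $b(\gamma,1)=\max\{1,2\gamma^2\}$ and $b(\gamma,\infty)\le2$. Taking $m=\lceil e/\gamma^2\rceil-1$ in (1.1) shows that
$$b(\gamma,\infty)\ge e^{\gamma^2/e}.\tag{4.1}$$
Without a restriction on the pattern, the growth is therefore exponential however small $\gamma$ is.

Let $T^*(d,\gamma,\epsilon)=\sup_A\inf_PT(A,P,\epsilon)$, where $A$ is irreducible with $\|A\|_\infty\le\gamma$ and $P$ is admissible.

**Theorem 4.2.** *(a) Let $1\le\ell\le d-2$ be an integer and let $\epsilon\le\gamma^\ell/3$. There is a matrix $A=A_m(a,\delta)$ with $a+\delta=\gamma$ such that*
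$$T(A,P,\epsilon)\ge\tfrac14\lceil d/(\ell+1)\rceil^\ell\quad\text{for every admissible }P.$$

*(b) For each $\gamma\in(0,1)$ there are constants $c$ and $d_0$ such that, for $d\ge d_0$ and $1\le L\le\sqrt d$,*
$$d^{-c}(d/L)^L\le T^*(d,\gamma,\gamma^L)\le d^{c}(d/L)^L.$$

*(c) For an absolute constant $c$, we have $2^{d-4}\le T^*(d,1-1/d,1/10)\le d^c2^d$.*

*Proof.* See Section 4.2. ∎

The numerical example in the introduction is part (a) with $\gamma=0.9$, $\ell=33$ and $d=1024$. The bound is then $31^{33}/4>10^{48}$.

**Theorem 4.3.** *Let $d\ge\kappa$ and $1\le k\le\gamma^2d/12$. With $A$ ranging over irreducible matrices with $\|A\|_\infty\le\gamma$, and $P$ over $k$-admissible matrices,*
$$\frac{\gamma^2}{4400\,\kappa^2d^2}\,e^{\gamma^2d/(6k)}\le\sup_A\inf_PV(A,P)\le170\,\kappa^4d^6\,e^{\gamma^2d/k}.$$

*Proof.* See Section 4.3. ∎

### 4.1. The variance: Theorem 4.1

For a nonnegative matrix, a chain can be tuned to one column of $C$ with zero variance. We first show that a rarely visited state nevertheless forces a large variance in some column.

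**Lemma 4.4.** *Suppose that row $u$ of $A$ has at least two nonzero entries, and that all its nonzero entries have modulus at least $\delta$. Then $v(A,P)\ge\delta^2/(4\kappa^2\pi_u)$.*

*Proof.* Let $s=\sum_w|A_{u,w}|$. Some $w$ has $x:=|A_{u,w}|>0$ and $P_{u,w}\le x/s$. Conditioning on the first step and using (2.1),
$$|h_{u,w}|\le x+\gamma(s-x)=s-(s-x)/\kappa.$$
The one-step cycle $(u,w)$ alone gives
$$\operatorname{Var}(\alpha^{uw})\ge\frac{(A_{u,w}-h_{u,w}P_{u,w})^2}{P_{u,w}}\ge\Big(x-\frac{|h_{u,w}|\,x}s\Big)^2\ge\Big(\frac{x(s-x)}{\kappa s}\Big)^2\ge\frac{\delta^2}{4\kappa^2}.$$
The last step uses $x\ge\delta$ and $s-x\ge\delta$. Finally, $t_{u,w}\ge1/\pi_u$. ∎

**Proposition 4.5.** *Assume the setting of Lemma 3.1. Suppose that rows $2,\dots,n$ of $A$ have the same pattern as those of $P$, that their nonzero entries have modulus at least $\delta$, and that $|A_{u,u+m}|\ge a$ for $2\le u\le n-m$. Then*
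$$V(A,P)\ge\frac{\delta^2}{80\kappa^2}\big((m+1)a^2\big)^\ell.$$

*Proof.* Take the lane $\omega^i$ of Lemma 3.1 and put $j=i+\ell m$. Since $\omega^i\in\Omega_{i,j}$,
$$a^{2\ell}/P(\omega^i)\le\mathbb E[(\alpha^{ij})^2]\le\operatorname{Var}(\alpha^{ij})+1.$$
Row $i$ contains $A_{i,i+m}\ne0$, and irreducibility forces $A_{i,i-1}\ne0$. Lemma 4.4 therefore applies to this row, and
$$\big((m+1)a^2\big)^\ell\le\frac{a^{2\ell}}{\pi_iP(\omega^i)}\le v(A,P)+\frac1{\pi_i}\le\frac{5\kappa^2}{\delta^2}\,v(A,P).$$
The result follows from Lemma 2.1. ∎

*Proof of Theorem 4.1.* (a) Apply Theorem 3.3 with $Q=|A|/\gamma$ and $\eta=1/d$. Put $\lambda=\gamma/(1-1/d)$, which is at most one because $d\ge\kappa$. We obtain an admissible $P$ with
$$t_{\max}\le4d^2D^2,\qquad\sum_\omega\frac{A(\omega)^2}{P(\omega)}\cdot\frac1{\lambda^{2|\omega|}M(\omega)}\le d^2.\tag{4.2}$$
We have $b(\lambda,g)\le(1-1/d)^{-2}b$, $\ (1-1/d)^{-(d-1)}\le e$ and $\lambda^2\le\gamma^2+2/d$. Lemma 3.4 then gives
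$$S:=\sum_\omega\frac{A(\omega)^2}{P(\omega)}\le e^2d^2\min\{b^d,\ e^{\gamma^2D}\}.\tag{4.3}$$
Since $S=\sum_{n\ge1}\mathbf 1^\top H^n\mathbf 1$ is finite, $\rho(H)<1$. Also $\mathbb E[(\alpha^{ij})^2]\le S$ for all $i,j$. Lemma 2.1 yields $V\le2\kappa^4t_{\max}S$, and $8e^2<60$.

(b) Put $a=\gamma(1-1/d)$ and $\delta=\gamma/d$. If $b=1$, take $A_1(a,\delta)$ and apply Lemma 4.4 to row 2.

If $b>1$, let $m$ attain the supremum in (1.1) and take $A=A_m(a,\delta)$. We have $b^m=(m+1)\gamma^2$ and $b^{m-1}\ge m\gamma^2$. Thus $b\le1+1/m$, and so $(m+1)\gamma^2=b^m\le e$. In particular $2m+1<6/\gamma^2\le d$.

Set $\ell=\lfloor(d-1)/m\rfloor-1\ge1$, so that $m\ell\ge d-2m$. Then
$$\big((m+1)a^2\big)^\ell\ge e^{-2}b^{m\ell}\ge e^{-4}b^d.\tag{4.4}$$
Proposition 4.5 with $n=d$ completes the proof, since $80e^4<4400$. ∎

### 4.2. The running time: Theorem 4.2

The stopping rule satisfies
$$t_{\max}\le\mathbb E[T_N]\le2Nd\,t_{\max}.\tag{4.5}$$
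The first inequality holds because a cycle of every type must be completed. For the second, call a *round* the time taken to visit $1,2,\dots,d$ in this order. A round has mean at most $d\,t_{\max}$, and any two consecutive rounds close a cycle of every type.

The numbers of cycles at time $T_N$ are random, so we use bounds that hold for all sample sizes at once. The running means $\overline Y_r$ of i.i.d. copies of $Y$ form a reversed martingale. Doob's inequality gives
$$\mathsf P\big[\exists r:\ |\overline Y_r|\ge x\big]\le\frac{\mathbb E|Y|}x,\qquad\mathsf P\big[\exists r\ge N:\ |\overline Y_r-\mathbb E Y|\ge x\big]\le\frac{\operatorname{Var}(Y)}{Nx^2}.\tag{4.6}$$

**Proposition 4.6.** *Let $A\ge0$ vanish below its first subdiagonal and have the entry $a>0$ along its $m$-th superdiagonal. Let $\ell\ge1$ satisfy $(\ell+1)m+1\le d$, and suppose that $h_{i,i+\ell m}\le1.1\,a^\ell$ for $2\le i\le m+1$. If $\epsilon\le a^\ell/2$, then $T(A,P,\epsilon)\ge(m+1)^\ell/4$ for every admissible $P$.*

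*Proof.* Fix $N$ and an initial distribution that meet the accuracy criterion. Take the lane $\omega^i$ of Lemma 3.1 and put $j=i+\ell m$.

With probability at least $4/5$, both $\widehat C_{i,j}$ and $\widehat C_{j,j}$ have error at most $\epsilon$. Since $C_{j,j}\ge1$ and $C_{i,j}\ge a^\ell C_{j,j}$, on this event
$$0<\widehat C_{j,j}\le\tfrac32C_{j,j},\qquad\widehat C_{i,j}\ge\tfrac12a^\ell C_{j,j}.$$
Hence $\widehat h_{i,j}\ge a^\ell/3$ on this event.

Let $Y$ be the weight of an $(i,j)$-cycle, replaced by zero when the cycle is $\omega^i$. Then $Y\ge0$ and $\mathbb E[Y]\le a^\ell/10$. By (4.6), with probability at least $7/10$ all running means of $Y$ stay below $a^\ell/3$. Therefore the chain traverses $\omega^i$ by time $T_N$ with probability at least $1/2$.

Let $n_i(t)$ be the number of visits to $i$ before time $t$. The event $\{t<T_N\}$ is determined at time $t$. The expected number of traversals of $\omega^i$ that begin before $T_N$ is thus $P(\omega^i)\,\mathbb E[n_i(T_N)]$, and this is at least $1/2$.

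Put $\phi(i)=0$ and $\phi(u)=\mathbb E_u[\tau_i]$ for $u\ne i$. The process $\phi(X(t))+t-n_i(t)/\pi_i$ is a martingale with bounded increments. Optional stopping and (4.5) give
$$\mathbb E[n_i(T_N)]\le\pi_i\big(\mathbb E[T_N]+t_{\max}\big)\le2\pi_i\,\mathbb E[T_N].$$
We conclude that $1/2\le2\pi_iP(\omega^i)\,\mathbb E[T_N]\le2(m+1)^{-\ell}\,\mathbb E[T_N]$. ∎

**Lemma 4.7.** *Let $\epsilon\le1$ and $\xi=\epsilon/(4\kappa^2)$. Let $n$ be the least integer with $\gamma^n\le\xi/120$, and put $S_n=\sum_{|\omega|\le n}A(\omega)^2/P(\omega)$. Then*
$$T(A,P,\epsilon)\le2d\,t_{\max}\lceil360S_n/\xi^2\rceil.$$

*Proof.* Take $N=\lceil360S_n/\xi^2\rceil$. Split $\alpha^{ij}=Y'+Y''$ according to whether the cycle has length at most $n$ or more than $n$. Then $\operatorname{Var}(Y')\le S_n$, and (2.1) gives $\mathbb E|Y''|\le\xi/120$. Apply (4.6) with $x=\xi/3$ to each part. It follows that $|\widehat h_{i,j}-h_{i,j}|\le\xi$ at time $T_N$, except with probability at most $1/40+1/40$.

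With probability at least $9/10$, this estimate holds for both $(i,j)$ and $(j,j)$. Since $\xi\le1/(2\kappa)$, we then have
$$0<\widehat C_{j,j}\le2\kappa,\qquad|\widehat C_{j,j}-C_{j,j}|\le2\kappa^2\xi,\qquad|\widehat C_{i,j}-C_{i,j}|\le2\kappa\xi+2\kappa^2\xi\le\epsilon.$$
The claim follows from (4.5). ∎

*Proof of Theorem 4.2.* (a) Put $m=\lfloor(d-1)/(\ell+1)\rfloor$, so that $m+1=\lceil d/(\ell+1)\rceil$. Put $a=\gamma/(1+1/(11\ell))$ and $\delta=\gamma-a$. Every path from $i$ to $i+\ell m$ has length at least $\ell$. By (2.1),
$$h_{i,i+\ell m}\le\gamma^\ell\le e^{1/11}a^\ell\le1.1\,a^\ell.$$
Also $\epsilon\le\gamma^\ell/3\le a^\ell/2$, so Proposition 4.6 applies.

(b) All implied constants depend only on $\gamma$. For the lower bound use (a) with $\ell=\lfloor L-\log3/\log(1/\gamma)\rfloor=L-O(1)$. If $\ell\ge1$, then
$$(d/(\ell+1))^\ell\ge e^{-1}(d/L)^\ell\ge d^{-O(1)}(d/L)^L.$$
If $\ell<1$, then $L=O(1)$ and the bound is trivial.

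For the upper bound take the $P$ of (4.2). The integer $n$ in Lemma 4.7 satisfies $L\le n\le L+O(1)$. The function $x\mapsto\gamma^{2x}(1+d/x)^x$ increases for $0<x\le\gamma^2d/e$, and this range contains $n$ when $d$ is large. By (4.2) and the first bound of Lemma 3.4,
$$S_n\le d^2\max_{\ell\le n}\lambda^{2\ell}(1+d/\ell)^\ell\le e^2d^2\gamma^{2n}(1+d/n)^n\le e^2d^2\xi^2(d/n)^ne^{n^2/d}.$$
Here $n^2/d=O(1)$ and $(d/n)^n\le d^{O(1)}(d/L)^L$. Lemma 4.7 gives the result.

(c) For the lower bound use (a) with $\ell=d-2$, noting that $(1-1/d)^{d-2}/3\ge1/(3e)>1/10$. For the upper bound use Lemma 4.7 and (4.3), whose proof needs only $d\ge\kappa$. Here $\kappa=d$ and $b\le2$. ∎

**Remark 1.** None of the proofs uses aperiodicity of $P$ or invertibility of $A$, which appear among the hypotheses of [1]. The examples can be given both properties by moving a generic fraction of $\delta$, close to one half, to the diagonal. This adds one entry per row and changes only the constants in the lower bounds.

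### 4.3. Restart states: Theorem 4.3

*Proof of Theorem 4.3.* For the lower bound, let $b=b(\gamma,\infty)$ and choose $m,a,\delta$ as in the proof of Theorem 4.1(b). Split $\{2,\dots,d\}$ as evenly as possible into $k+1$ groups. On each group together with state 1, place a copy of $A_m(a,\delta)$. Then divide row 1 by $k+1$. The resulting $A$ is irreducible and has $\|A\|_\infty\le\gamma$. Each copy has
$$n\ge d/(k+1)\ge d/(2k)\ge6/\gamma^2$$
states.

A $k$-admissible $P$ keeps the pattern of $A$ in all rows of at least one group. After relabeling, this group and state 1 form an $m$-ladder; the definition permits extra transitions *into* a ladder. Proposition 4.5 and the calculation (4.4) give
$$V\ge\frac{\gamma^2b^n}{4400\,\kappa^2d^2}.$$
By (4.1), $b^n\ge e^{\gamma^2d/(6k)}$.

For the upper bound put $q=\lfloor d/k\rfloor$, and take a spanning tree of the graph of $A$ directed toward a root. While some state has depth at least $q$, take a deepest state, mark its $q$-th ancestor, and delete that ancestor with its descendants. Each such step deletes at least $q+1$ states. If any states remain at the end, mark the root. At most $\lceil d/(q+1)\rceil\le k$ states are marked, and every state reaches a marked one within $q$ steps.

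Add edges from the marked states to all states. The new graph has diameter $D\le d/k+1$. Apply Theorem 3.3 to this graph with $Q=|A|/\gamma$ and $\eta=1/d$. The resulting $P$ is $k$-admissible, and the proof of Theorem 4.1(a) gives
$$V\le60\,\kappa^4d^4D^2e^{\gamma^2D}\le170\,\kappa^4d^6e^{\gamma^2d/k}.\qquad∎$$

## 5. Applications

### 5.1. Convection-diffusion

Discretize $-y''-\beta y'+\sigma y$, with $\beta,\sigma>0$ and Dirichlet conditions, by upwind differences on $d$ interior points. Let $p=\beta\,\Delta x$ be the cell Péclet number and let $r=\sigma\,\Delta x^2$. The Jacobi iteration matrix is $A_1(a,\delta)$ with
$$a=\frac{1+p}{2+p+r},\qquad\delta=\frac1{2+p+r}.$$
Proposition 4.5 with $\gamma=a+\delta$ gives $V\ge\delta^2(2a^2)^{d-2}/(80\kappa^2)$ for every admissible $P$. For fixed $p$ and $r$, this grows exponentially in $d$ whenever $p>\sqrt2+(1+\sqrt2)r$.

### 5.2. Katz centrality

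The superpolynomial running time does not depend on the presence of small entries. The matrix $A_m(1/4,1/4)$ is one quarter of the adjacency matrix of a digraph with out-degrees at most two. The columns of $C$ are its personalized Katz centralities.

A path from $i$ to $i+\ell m$ other than the lane has length at least $\ell+m+1$. By (2.1) with $\gamma=1/2$,
$$h_{i,i+\ell m}\le4^{-\ell}+2^{-\ell-m-1}.$$
Proposition 4.6 therefore applies when $m\ge\ell+3$. Take $\ell=\lfloor\log_4(d/2)\rfloor$ and $m=\lfloor(d-1)/(\ell+1)\rfloor$. For large $d$, every admissible $P$ then needs at least $d^{(1-o(1))\log_4d}$ expected transitions to reach accuracy $1/d$ on all entries.

### 5.3. Two settings with polynomial variance

The Laplacian and covariance test matrices of [1] are symmetric. For symmetric matrices with $\|A\|_\infty\le\gamma$, the obstruction is absent.

**Proposition 5.1.** *(a) If the $i$-th row sum of $|A|$ equals its $i$-th column sum for every $i$, there is an explicit admissible $P$ with $V(A,P)\le8\kappa^5d^2D^2$.*

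*(b) For every $A$, the $d$-admissible matrix $P_{i,j}=|A_{i,j}|+(1-\sum_w|A_{i,w}|)/d$ satisfies $V(A,P)\le2\kappa^5d$.*

*Proof.* In (a), normalize $|A|+F^0/\kappa$ to obtain $F\in\mathcal F$. Before normalization each row sums to at most one. Hence $P^F\ge|A|$ and $F\ge F^0/(\kappa d)$. Lemma 3.2 gives $t_{\max}\le4\kappa d^2D^2$.

In (b), $P\ge|A|$ and every entry of $P$ is at least $1/(\kappa d)$. Hence $t_{\max}\le\kappa d$.

In both cases all cycle weights have modulus at most one, so Lemma 2.1 gives $V\le2\kappa^4t_{\max}$. ∎

## 6. Conclusion

For irreducible matrices with $\|A\|_\infty\le\gamma<1$, we determined up to polynomial factors the worst-case variance of the regenerative Ulam-von Neumann algorithm under the best admissible transition matrix. We did the same for its running time at accuracy $\gamma^L$ with $1\le L\le\sqrt d$. In both cases, tuning $P$ within the pattern of $A$ cannot make the algorithm competitive with the classical one on all well-conditioned matrices. The cause is the need to return along the graph of $A$, and removing it in the worst case takes order $d/\log d$ restart states.

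Two questions remain open. Theorem 3.3 gives no efficient procedure for computing its transition matrix. The exact polynomial factors in Theorems 4.1 and 4.2 are also undetermined.

## Appendix A: Proof of Lemma 2.1

We use Anscombe's theorem [12, Chapter 1]. It states that if $Y_1,Y_2,\dots$ are i.i.d. and centered with finite variance $s^2$, and the random integers $n_K$ satisfy $n_K/K\to\theta\in(0,\infty)$ in probability, then $K^{-1/2}\sum_{r\le n_K}Y_r$ converges in distribution to $N(0,\theta s^2)$.

The $(i,j)$-cycles open at the times of a renewal process with mean spacing $t_{i,j}$. Thus $\Gamma^K_{i,j}/K\to1/t_{i,j}$ almost surely. By Anscombe's and Slutsky's theorems, $\sqrt K(\widehat h_{i,j}-h_{i,j})$ converges to a centered normal variable $U_{i,j}$ with variance $t_{i,j}\operatorname{Var}(\alpha^{ij})$.

For $i\ne j$, the convergence to $(U_{j,j},U_{i,j})$ is joint. To see this, cut the trajectory at its visits to $j$. Each piece is a $(j,j)$-cycle. It contains one $(i,j)$-cycle if it visits $i$, and none otherwise. Attach to each piece the pair of centered weights of these cycles, with second coordinate zero when $i$ is not visited. These pairs are i.i.d., centered and square integrable. Apart from one term due to the initial segment, the vector
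$$\big(\Sigma^K_{j,j}-h_{j,j}\Gamma^K_{j,j},\ \ \Sigma^K_{i,j}-h_{i,j}\Gamma^K_{i,j}\big)$$
is the sum of the first $\Gamma^K_{j,j}$ pairs. Anscombe's theorem applied to linear combinations gives the joint normal limit.

By the delta method, the limits of $\sqrt K(\widehat C^K_{j,j}-C_{j,j})$ and $\sqrt K(\widehat C^K_{i,j}-C_{i,j})$ are
$$Z_{j,j}=C_{j,j}^2U_{j,j},\qquad Z_{i,j}=C_{j,j}U_{i,j}+h_{i,j}Z_{j,j}.$$
By (2.1) and the triangle inequality in $L^2$, every $Z_{i,j}$ has standard deviation at most $(\kappa+\gamma\kappa^2)\sqrt v=\kappa^2\sqrt v$. Conversely, $U_{j,j}=Z_{j,j}/C_{j,j}^2$ and $U_{i,j}=(Z_{i,j}-h_{i,j}Z_{j,j})/C_{j,j}$ have standard deviations at most $4\sqrt V$. ∎

## References

[1] S. Ghosh, L. Horesh, V. Kalantzis, Y. Lu, and T. Nowicki, *Regenerative Ulam-von Neumann algorithm: An innovative Markov chain Monte Carlo method for matrix inversion*, arXiv:2407.16661, 2024.

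[2] G. E. Forsythe and R. A. Leibler, *Matrix inversion by a Monte Carlo method*, Math. Tables Aids Comput., 4 (1950), pp. 127–129.

[3] H. Ji, M. Mascagni, and Y. Li, *Convergence analysis of Markov chain Monte Carlo linear solvers using Ulam–von Neumann algorithm*, SIAM J. Numer. Anal., 51 (2013), pp. 2107–2122.

[4] T. Wu and D. F. Gleich, *Multi-way Monte Carlo method for linear systems*, arXiv:1608.04361; SIAM J. Sci. Comput., 41 (2019).

[5] B. L. Fox and P. W. Glynn, *Simulating discounted costs*, Management Sci., 35 (1989), pp. 1297–1315.

[6] F. Z. Dai and M. R. Walter, *Loop estimator for discounted values in Markov reward processes*, in Proc. AAAI, 2021; arXiv:2002.06299.

[7] J. M. Calvin, P. W. Glynn, and M. K. Nakayama, *Importance sampling using the semi-regenerative method*, in Proc. Winter Simulation Conference, 2001.

[8] P. W. Glynn, *Importance sampling for Markov chains: Asymptotics for the variance*, Stochastic Models, 10 (1994), pp. 701–717.

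[9] S. Andradóttir, D. P. Heyman, and T. J. Ott, *On the choice of alternative measures in importance sampling with Markov chains*, Oper. Res., 43 (1995), pp. 509–519.

[10] A. B. Owen, *Empirical Likelihood*, Chapman & Hall/CRC, 2001.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[12] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed., Springer, 2009.
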